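# Smooth reformulations of the linear complementarity problem with an error bound and no spurious minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract:** To solve a linear complementarity problem of order $n$ by a smooth Levenberg-Marquardt (LM) method, one wants a continuously differentiable system of equations with two properties. Its merit function should have bounded level sets and no spurious local minimizers, and it should provide a local error bound at nondegenerate solutions. We consider systems that use the data only through $Mv+q$, and require both properties for all symmetric positive definite $M$ and all $q$. We prove that no smooth NCP function gives such a system, with or without slack variables. We also prove that such a system has at least $2n$ unknowns if $v$ is among them, and that its error bound cannot extend to degenerate solutions. We then construct two infinitely differentiable square systems with both properties. One has $2n$ unknowns including $v$, and the other has $n$ unknowns and uses a singular change of variables. For $P_0$-matrices, their Jacobians are nonsingular at every point that is not a zero. On the second system, an inexact LM method converges quadratically from every starting point, for every positive semidefinite $M$ and almost every $q$ for which the problem is solvable.

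**Keywords:** linear complementarity problem; smooth reformulation; NCP function; local error bound; spurious minimizer; inexact Levenberg-Marquardt method

**Mathematics Subject Classification:** 90C33, 65K05

## 1. Introduction

Consider the linear complementarity problem (LCP)

$$u=Mv+q,\qquad (u,v)\in\mathcal C:=\{(u,v):u\ge0,\ v\ge0,\ u^Tv=0\},\tag{1.1}$$

with data $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. An index $i$ is degenerate for a solution if $u_i=v_i=0$. A solution without such indices is nondegenerate.

A standard approach is to rewrite (1.1) as a system $F(x)=0$ and to apply the Levenberg-Marquardt (LM) method. We write $J$ for the Jacobian of $F$, $X^*$ for its zero set, and $\psi=\frac12\|F\|^2$ for the merit function. The global theory of the method yields stationary points of $\psi$. The local theory, which goes back to Yamashita and Fukushima [17], uses a local error bound of order $\gamma\in(0,1]$ at a zero $x^*$: for some $\kappa>0$,

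$$\kappa\,\mathrm{dist}(x,X^*)\le\|F(x)\|^\gamma\quad\text{for all }x\text{ near }x^*.\tag{1.2}$$

The usual choice of $F$ is

$$F(u,v)=\big(Mv+q-u,\ \phi(u_1,v_1),\dots,\phi(u_n,v_n)\big),\tag{1.3}$$

where $\phi$ is an NCP function, that is, $\phi(a,b)=0$ exactly when $a\ge0$, $b\ge0$ and $ab=0$. For the Fischer-Burmeister function [7], Facchinei and Soares [6] proved that the stationary points of the merit function solve $P_0$ problems. Chen, Chen and Kanzow [2] added a penalty term and obtained bounded level sets for strictly feasible monotone problems as well. These systems are not differentiable.

Mangasarian [11] introduced smooth NCP functions whose Jacobians are nonsingular at regular nondegenerate solutions. More recently, Tang, Zhou, Alcantara and Chen [16] combined a family of smooth NCP functions with an inexact LM method. Zhao and Tang [18] applied their inexact LM methods to (1.3) with the smooth function

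$$\phi(a,b)=a^2+b^2-\mathrm{sgn}(a+b)(a+b)^2.\tag{1.4}$$

They proved that accumulation points are stationary for $\psi$, and that convergence is superlinear under an error bound. The two results solve the LCP quickly only if one and the same smooth system has an error bound and no spurious stationary points. It is known that smooth NCP functions give singular Jacobians at degenerate solutions [5, Section 9.1]. To our knowledge, it has not been asked whether the two requirements are compatible when degenerate solutions are left aside.

In this paper, we answer this question for smooth systems that use the data only through $Mv+q$.

- Suppose that $\psi$ has bounded level sets and no spurious local minimizers for all symmetric positive definite problems, and that the error bound holds at nondegenerate solutions. Then the map from the unknowns to $v$ has, at some point, a derivative with kernel of dimension at least $n$. No smooth NCP function meets these requirements, and a system that keeps $v$ among its unknowns needs at least $2n$ of them.
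- Under the same requirements, the error bound of order one fails for every problem whose solution is unique and degenerate.
- Explicit $C^\infty$ square systems meet the requirements and attain the dimension bounds. One of them has the global properties of the penalized Fischer-Burmeister function listed above. For $P$-matrices, and for strictly feasible monotone problems, it is a diffeomorphism from $\mathbb R^n\setminus X^*$ onto $\mathbb R^n\setminus\{0\}$.

The construction uses several known ideas. Smooth parametrizations of $\mathcal C$ appear in Garcia and Zangwill [8] and Stein [14], and they turn Robinson's normal map [13] into a smooth map. Such parametrizations create spurious stationary points, a phenomenon analyzed in general by Levin, Kileel and Boumal [10]. We remove these points by a regularization of Tikhonov type [4]. Sun [15] treated the regularization parameter as an additional unknown driven to zero by the algorithm. Here it is defined implicitly by the residual of the regularized system itself, and can be eliminated in closed form. The penalty term is modelled on [2].

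Section 2 derives the necessary conditions. Section 3 constructs the systems that attain them. Section 4 applies the inexact LM methods of [18] to the new system and compares it with (1.3)–(1.4).

## 2. Necessary conditions for smooth reformulations

In this section, we show what the two requirements force on a smooth system. Norms are Euclidean, $w_+:=\max\{w,0\}$ and $w_-:=\max\{-w,0\}$. For positive definite $M$, the problem (1.1) has exactly one solution [3]. For $M=I$, this solution is $(q_+,q_-)$.

**Definition 2.1.** A *smooth reformulation* is a pair of continuously differentiable maps $V:\mathbb R^N\to\mathbb R^n$ and $H:\mathbb R^N\times\mathbb R^n\to\mathbb R^m$, independent of $M$ and $q$, such that

$$\{(u,V(x)):H(x,u)=0\}=\mathcal C.$$

The system associated with (1.1) is

$$F(x):=H(x,MV(x)+q)=0.\tag{2.1}$$

Thus $V(X^*)$ is the set of vectors $v$ that solve (1.1). The definition allows slack variables, other auxiliary unknowns, changes of variables, nonseparable equations and overdetermined systems.

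We call $\gamma\in(0,1]$ *admissible* if $\gamma=1$, or if $V'$ and $H'$ are locally Hölder continuous of some order $\omega\in(0,1]$ with $\gamma(1+\omega)>1$. The convergence order in [18, Theorem 2.1] is at most $\gamma(1+\omega)$, so it exceeds one only in this range. The same threshold appears for isolated singular zeros in [1, Proposition 1].

**Assumption 2.1.** (a) For every symmetric positive definite $M$ and every $q$, the level sets of $\psi$ are bounded and every local minimizer of $\psi$ is a zero of $F$.

(b) There is an admissible $\gamma$ such that, for $M=I$ and every $q$ without zero components, (1.2) holds at every zero of $F$.

Part (b) concerns only nondegenerate problems with the identity matrix. No uniformity of the constants is assumed.

**Lemma 2.1.** *Let $a,b\in\mathbb R^n$ satisfy $a^Tb>0$, and put $\varepsilon:=a^Tb/\|a+b\|^2$. There is a symmetric positive definite matrix $M$ such that $Mb=a$ and*

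$$\xi^TM\xi=\varepsilon\|(M+I)\xi\|^2,\quad\forall\xi\in\mathbb R^n.\tag{2.2}$$

*Proof.* Let $\lambda:=\|a-b\|/\|a+b\|$. Then $0\le\lambda<1$ and $1-\lambda^2=4\varepsilon$. The vectors $\lambda(a+b)$ and $a-b$ have the same length. Hence $\lambda Q(a+b)=a-b$ for a matrix $Q$ that is a Householder reflection or the identity.

The matrix $M:=(I-\lambda Q)^{-1}(I+\lambda Q)$ is symmetric positive definite. It satisfies $Mb=a$ and $M-I=\lambda Q(M+I)$. Therefore

$$4\xi^TM\xi=\|(M+I)\xi\|^2-\|(M-I)\xi\|^2=(1-\lambda^2)\|(M+I)\xi\|^2.\qquad\square$$

The next lemma is the main step. It shows that, without spurious minimizers, a local error bound propagates to an inequality on the whole space.

**Lemma 2.2.** *Under Assumption 2.1, there is a dense set $D\subset\mathbb R^n$ of vectors without zero components which has the following property. For each $w\in D$ there is $\kappa_w>0$ such that, for all $(x,u)$,*

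$$\|H(x,u)\|^\gamma\ge\kappa_w\frac{a^Tb}{1+\|a+b\|^2},\qquad a:=u-w_+,\quad b:=V(x)-w_-.\tag{2.3}$$

*Proof.* For $j=1,2,\dots$, let $E_j$ be the set of $q$ such that

$$j\|H(x,V(x)+q)\|^\gamma\ge\min\{1,\|V(x)-q_-\|\},\quad\forall x\in\mathbb R^N.\tag{2.4}$$

Each $E_j$ is closed. Let $M=I$ and let $q$ have no zero component. Then $X^*$ is nonempty and compact, and $V=q_-$ on $X^*$. The map $V$ is Lipschitz on bounded sets. Hence Assumption 2.1(b) and a finite covering of $X^*$ give $\|V(x)-q_-\|\le C\|F(x)\|^\gamma$ on an open neighbourhood of $X^*$. Outside this neighbourhood, $\|F\|$ is bounded away from zero, because the level sets are bounded. So $q\in E_j$ for some $j$.

Let $D$ consist of the vectors without zero components that are interior to some $E_j$. By Baire's theorem, $D$ is dense. Fix $w\in D$. Choose $j$ and $\delta\in(0,1]$ such that $\delta<\min_i|w_i|$ and the closed ball of radius $\delta$ about $w$ lies in $E_j$.

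Let $(\hat x,\hat u)$ be given, and let $a,b$ be the corresponding vectors in (2.3). We may assume $a^Tb>0$. Take $M$ and $\varepsilon$ from Lemma 2.1 and put $q:=w_+-Mw_-$. The unique solution of this LCP is $(w_+,w_-)$. Since $Mb=a$, we have $F(\hat x)=H(\hat x,\hat u)$. Define

$$r:=\min\{\delta,\|a+b\|\},\qquad\Omega:=\{x:\|(M+I)(V(x)-w_-)\|\ge r\}.$$

The set $\Omega$ is closed, contains $\hat x$, and contains no zero of $F$. By Assumption 2.1(a), $\psi$ attains its minimum over $\Omega$ at some point $x$, and $x$ is not interior to $\Omega$. Hence $\xi:=V(x)-w_-$ satisfies $\|(M+I)\xi\|=r$.

Put $v:=w_-+\xi$, $u:=w_++M\xi$ and $\tilde q:=u-v$. Then $F(x)=H(x,V(x)+\tilde q)$, and

$$\|\tilde q-w\|=\|(M-I)\xi\|\le r\le\delta.$$

So $\tilde q$ lies in $E_j$ and has the same signs as $w$. It follows that the $i$th component of $v-\tilde q_-$ equals $\xi_i$ if $w_i>0$, and equals $(M\xi)_i$ if $w_i<0$. By (2.2) and the Cauchy-Schwarz inequality,

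$$\varepsilon r^2=\xi^TM\xi\le\|v-\tilde q_-\|\big(\|\xi\|^2+\|M\xi\|^2\big)^{1/2}\le r\|v-\tilde q_-\|.$$

Since $\varepsilon r\le1$, inequality (2.4) for $\tilde q$ yields

$$j\|F(\hat x)\|^\gamma\ge j\|F(x)\|^\gamma\ge\varepsilon r=\frac{r\,a^Tb}{\|a+b\|^2}\ge\frac{\delta\,a^Tb}{1+\|a+b\|^2}.$$

This is (2.3) with $\kappa_w=\delta/j$. $\square$

**Lemma 2.3.** *Under Assumption 2.1, let $H(x^0,u^0)=0$ and $H'(x^0,u^0)(\xi,\bar u)=0$. Put $v^0:=V(x^0)$ and $\bar v:=V'(x^0)\xi$. Then $\bar u_i=0$ whenever $u_i^0=0$, and $\bar v_i=0$ whenever $v_i^0=0$.*

*Proof.* Choose an index set $\mathcal I$ with

$$\{i:u_i^0>0\}\subset\mathcal I\subset\{i:v_i^0=0\}.$$

Let $w\in D$ be positive on $\mathcal I$ and negative elsewhere. The vectors $u^0-w_+$ and $v^0-w_-$ have disjoint supports. So, at the point $(x^0+t\xi,u^0+t\bar u)$, the vectors in (2.3) satisfy

$$a^Tb=t\,\ell(w)+o(|t|),\qquad\ell(w):=\bar u^T(v^0-w_-)+\bar v^T(u^0-w_+).$$

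Since $\gamma$ is admissible, the left side of (2.3) is $o(|t|)$ at this point. Using both signs of $t$, we obtain $\ell(w)=0$.

On the orthant under consideration, $\ell$ is affine. The coefficient of $w_i$ is $-\bar v_i$ for $i\in\mathcal I$, and $\bar u_i$ for $i\notin\mathcal I$. Since $D$ is dense, these coefficients vanish. The smallest and the largest choices of $\mathcal I$ give the two claims. $\square$

**Lemma 2.4.** *Under Assumption 2.1(a), for each $q^0$ there is a closed ball $B\subset\mathbb R^N$ such that $H(x,V(x)+q)=0$ has a solution in $B$ for all $q$ near $q^0$.*

*Proof.* Take $M=I$. For $q=q^0$, choose a ball $B$ that contains a zero $x^0$ of $F$ and has $\|F\|>1$ on its boundary. For $q$ near $q^0$, we have $\|F\|>\frac12$ on the boundary and $\|F(x^0)\|<\frac12$. A minimizer of $\psi$ over $B$ is then interior, and so it is a zero of $F$. $\square$

**Theorem 2.1.** *Let Assumption 2.1 hold. Let $M$ and $q$ be arbitrary, and let $(u^0,v^0)$ be a solution of (1.1) with $d$ degenerate indices. Then $F$ has a zero $x^*$ with $V(x^*)=v^0$ and*

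$$\dim\big(\ker V'(x^*)\cap\ker J(x^*)\big)\ge d.\tag{2.5}$$

*In particular, $\operatorname{rank}V'(x)\le N-n$ at some point $x$.*

*Proof.* Let $S$ be the set of zeros of $H$ at which $\dim\ker H'<n$. At a point of $S$, some $N+1$ components of $H$ have linearly independent gradients. Near that point, the zeros of $H$ therefore lie in a $C^1$ manifold of dimension $n-1$. Countably many such manifolds cover $S$. Hence the image of $S$ under $(x,u)\mapsto u-V(x)$ has measure zero in $\mathbb R^n$.

Choose $q^k\to q^0:=u^0-v^0$ outside this image. By Lemma 2.4, there are zeros $(x^k,V(x^k)+q^k)$ of $H$ with $x^k\in B$. They do not belong to $S$, and they satisfy $V(x^k)=q_-^k$. A subsequence converges to a zero $(x^*,u^0)$ of $H$ with $V(x^*)=v^0$. In particular, $F(x^*)=0$. By lower semicontinuity of the rank,

$$\dim\ker H'(x^*,u^0)\ge n.$$

Consider the linear map $(\xi,\bar u)\mapsto(\bar u,V'(x^*)\xi)$ on this kernel. The pair $(u^0,v^0)$ has $n-d$ nonzero components, so by Lemma 2.3 the image of the map has dimension at most $n-d$. Its kernel thus has dimension at least $d$. This kernel consists of the pairs $(\xi,0)$ with $H_x\xi=0$ and $V'(x^*)\xi=0$. For such $\xi$,

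$$J(x^*)\xi=H_x\xi+H_uMV'(x^*)\xi=0,$$

which proves (2.5). For the last claim, take $q=0$ and the solution $(0,0)$, for which $d=n$. $\square$

**Corollary 2.1.** (i) *If Assumption 2.1 holds and $v$ is among the unknowns, or more generally $V'$ has rank $n$ everywhere, then $N\ge2n$.*

(ii) *Let $\Phi:\mathbb R^{2n}\to\mathbb R^m$ be any continuously differentiable map with zero set $\mathcal C$. Neither of the systems*

$$\Phi(Mv+q,v)=0,\qquad\big(Mv+q-u,\ \Phi(u,v)\big)=0$$

*satisfies Assumption 2.1. In particular, (1.3) does not satisfy it for any continuously differentiable NCP function.*

*Proof.* Part (i) follows from the last claim of Theorem 2.1, and it excludes the first system in (ii). The second system has the form (2.1) with $x=(z,v)$, $V(x)=v$ and $H(x,u)=(u-z,\Phi(z,v))$. A vector in $\ker V'$ has the form $(\xi,0)$, and the first block of $J(\xi,0)$ is $-\xi$. So $\ker V'\cap\ker J=\{0\}$ everywhere, which contradicts (2.5). $\square$

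Singularity of $J$ does not by itself exclude an error bound, since auxiliary unknowns may make the zeros nonisolated. The next theorem shows that this does not help.

**Theorem 2.2.** *Let Assumption 2.1 hold with $\gamma=1$. Suppose that (1.1) has a unique solution and that this solution is degenerate. Then $F$ has a zero at which (1.2) fails for every admissible order.*

*Proof.* Let $(u^0,v^0)$ be the solution and let $u_i^0=v_i^0=0$. Apply Lemma 2.4 to $q^0=u^0-v^0$ and the vectors $q^0+te_i$ with $t>0$. We obtain $t_k\downarrow0$ and $x_k\to x^*$ such that

$$H(x_k,u^0+t_ke_i)=0,\qquad V(x_k)=v^0.$$

Then $F(x_k)=H(x_k,u^0)=O(t_k)$, and so $x^*\in X^*$.

Suppose that an error bound of admissible order $\beta$ holds at $x^*$. Then there are $\bar x_k\in X^*$ with $\|x_k-\bar x_k\|=O(t_k^\beta)$. By uniqueness of the solution, $V(\bar x_k)=v^0$ and $H(\bar x_k,u^0)=0$.

Put $y_k:=2\bar x_k-x_k$. The second difference of a $C^1$ map with increment $h$ is $o(\|h\|)$, uniformly on bounded sets. It is $O(\|h\|^{1+\omega})$ if the derivative is Hölder continuous of order $\omega$. Since $\beta$ is admissible, it follows that

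$$\begin{aligned}H(y_k,u^0-t_ke_i)&=2H(\bar x_k,u^0)-H(x_k,u^0+t_ke_i)+o(t_k)=o(t_k),\\ V(y_k)&=2V(\bar x_k)-V(x_k)+o(t_k)=v^0+o(t_k).\end{aligned}$$

Choose $w\in D$ that is positive exactly where $u^0$ is positive. Then $w_i<0$, and $u^0-w_+$ and $v^0-w_-$ have disjoint supports. At $(y_k,u^0-t_ke_i)$, the vectors in (2.3) are bounded and satisfy $a^Tb=t_k|w_i|+o(t_k)$. This contradicts (2.3) with $\gamma=1$. $\square$

**Remark 2.1.** Corollary 2.1 fails if $\gamma(1+\omega)=1$ is allowed. Take $V(v)=v$ and $H_i=h(u_i,v_i)$, where $h=|\phi_{FB}|^\omega\phi_{FB}$ and $\phi_{FB}(a,b)=\sqrt{a^2+b^2}-a-b$. The gradient of $h$ is Hölder continuous of order $\omega$.

The partial derivatives of $h^2$ have a positive product where $h\ne0$, and vanish where $h=0$. Hence stationary points are solutions when $M$ is positive definite. Moreover, $|\phi_{FB}(a,b)|$ is comparable to $|\min\{a,b\}|$, and $\|\min\{Mv+q,v\}\|$ gives a global error bound for such $M$ [5]. This yields bounded level sets and (1.2) with $\gamma=1/(1+\omega)$.

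**Remark 2.2.** The boundedness of the level sets cannot simply be dropped. Multiplying any system by $e^s$, with one new unknown $s$, keeps the error bound and removes all spurious stationary points, but leaves the level sets unbounded.

For (1.3), however, spurious stationary points occur whether or not the level sets are bounded. Let $n=1$, and let $\phi$ be a $C^1$ NCP function with $\partial_b\phi(1,0)\neq0$. Since $\phi$ vanishes on both nonnegative half-axes, $\nabla\phi(0,0)=0$. For small $t>0$, consider $a\mapsto|\phi(a,t(a-1))|$ on $[0,1]$. It vanishes at $1$, is $o(t)$ at $0$, and is at least a fixed multiple of $t$ at a fixed point near $1$. So it has an interior maximizer, at which $\phi\ne0$ and $\partial_a\phi+t\partial_b\phi=0$. The corresponding point $(a,b)$ is stationary for $\psi$ when $M=1/t$ and $q=a-Mb+\phi\,\partial_a\phi$.

## 3. A family of smooth reformulations

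In this section, we construct systems that satisfy Assumption 2.1. Recall that $M$ is a $P_0$-matrix ($P$-matrix) if its principal minors are nonnegative (positive). It is an $R_0$-matrix if (1.1) with $q=0$ has only the zero solution. Positive semidefinite matrices are $P_0$, and $P$-matrices are $P_0$ and $R_0$. The sum of a $P_0$-matrix and a positive diagonal matrix is nonsingular [3].

For $T,\zeta\in\mathbb R^m$ with $\|\zeta\|<\frac12$, define

$$G(T,\zeta):=T+\rho\zeta,\qquad\rho:=\frac{\sqrt{s^2+(1-\|\zeta\|^2)\|T\|^2}-s}{1-\|\zeta\|^2},\qquad s:=1-T^T\zeta.\tag{3.1}$$

**Lemma 3.1.** *The map $G$ is real analytic, and $y=G(T,\zeta)$ is the unique solution of*

$$y=T+\big(\sqrt{1+\|y\|^2}-1\big)\zeta.\tag{3.2}$$

*Moreover, $\rho=\sqrt{1+\|y\|^2}-1$ and $\frac23\|T\|\le\|y\|\le2\|T\|$. If $T$ and $\zeta$ are $C^1$ functions of $x$ and $F=G(T,\zeta)$, then*

$$\Big(I-\frac{\zeta F^T}{1+\rho}\Big)J=T'+\rho\zeta',\tag{3.3}$$

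*and the first factor is nonsingular.*

*Proof.* A vector $y$ solves (3.2) exactly when $y=T+\rho\zeta$ for some $\rho\ge0$ with $\rho^2+2\rho=\|T+\rho\zeta\|^2$. This equation reads

$$(1-\|\zeta\|^2)\rho^2+2s\rho-\|T\|^2=0.$$

If $T\ne0$, its roots have opposite signs. If $T=0$, then $s=1$, and the roots are zero and a negative number. In both cases, (3.1) gives the only nonnegative root, and the radicand is positive. So $G$ is analytic.

Since $0\le\rho\le\|y\|$, we have $\|y-T\|\le\frac12\|y\|$, which gives the two bounds. Differentiating $(1+\rho)^2=1+\|F\|^2$ gives $\rho'=F^TJ/(1+\rho)$. Differentiating $F=T+\rho\zeta$ then gives (3.3). Finally, $\|\zeta F^T\|/(1+\rho)<\frac12$. $\square$

Let $c:\mathbb R\to\mathbb R$ be continuously differentiable, with $c=0$ on $(-\infty,0]$, $c'>0$ on $(0,\infty)$, and $c(t)\to\infty$ as $t\to\infty$. Two examples are given, for $t>0$, by

$$c(t)=te^{-1/t}\qquad\text{and}\qquad c(t)=t^{1+\omega},\quad\omega\in(0,1].$$

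Scalar functions act on vectors componentwise. The map $x\mapsto(c(-x),c(x))$ is a bijection from $\mathbb R^n$ onto $\mathcal C$. For $x,u\in\mathbb R^n$, set

$$R:=u-c(-x),\qquad T_i:=R_i+c(x_i)c(R_i),\qquad\zeta:=\frac{\tanh x}{2\sqrt n},$$

$$V(x):=c(x),\qquad H(x,u):=G(T,\zeta).\tag{3.4}$$

We have $|T_i|\ge|R_i|$, and $T_i=0$ when $R_i=0$. By Lemma 3.1,

$$\|R\|\le\|T\|\le\tfrac32\|H\|,\qquad H=0\iff R=0.\tag{3.5}$$

Hence (3.4) is a smooth reformulation with $N=m=n$. It is $C^\infty$ for the first example of $c$. For the second, its derivatives are locally Hölder continuous of order $\omega$.

From now on, $R$ and $T$ are evaluated at $u=Mc(x)+q$, so that

$$R(x)=Mc(x)+q-c(-x).$$

One evaluation of $F$ costs one product with $M$ and $O(n)$ further operations. The term $\rho\zeta$ is essential: since $T'(0)=0$, the origin is stationary for $\|T\|^2$ whatever the data.

**Theorem 3.1.** *Let $F$ be given by (3.4), let $M$ be a $P_0$-matrix, and let $q$ be arbitrary. Then $J(x)$ is nonsingular whenever $F(x)\ne0$. In particular, every stationary point of $\psi$ is a zero of $F$.*

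*Proof.* We have

$$R'=M\,\mathrm{diag}(c'(x))+\mathrm{diag}(c'(-x)),\qquad T'=D_1R'+D_2,$$

where $D_1=\mathrm{diag}(1+c(x_i)c'(R_i))$ is positive and $D_2=\mathrm{diag}(c'(x_i)c(R_i))$ is nonnegative. The matrix $\zeta'$ is positive diagonal. Hence, for every $r>0$, the matrix $T'+r\zeta'$ is the sum of the $P_0$-matrix $D_1M\,\mathrm{diag}(c'(x))$ and a positive diagonal matrix. Therefore

$$T'(x)+r\zeta'(x)\ \text{is nonsingular for all }x\text{ and all }r>0.\tag{3.6}$$

If $F(x)\ne0$, then $\rho>0$, and (3.3) shows that $J(x)$ is nonsingular. In that case $\nabla\psi(x)=J(x)^TF(x)\ne0$. $\square$

**Theorem 3.2.** *Let $F$ be given by (3.4), and suppose that one of the following holds:*

(a) *$M$ is a $P_0$-matrix and an $R_0$-matrix;*

(b) *$M$ is positive semidefinite, and $M\hat v+q>0$ for some $\hat v\ge0$.*

*Then the level sets of $\psi$ are bounded, $X^*$ is nonempty, and $F$ is a diffeomorphism from $\mathbb R^n\setminus X^*$ onto $\mathbb R^n\setminus\{0\}$.*

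*Proof.* By (3.5), $R$ and $T$ are bounded on every level set.

In case (a), suppose that $\|x_k\|\to\infty$ while $R(x_k)$ stays bounded. Then the pairs $(c(-x_k),c(x_k))$ are unbounded. After normalization, they accumulate at a nonzero $(\bar u,\bar v)\in\mathcal C$ with $\bar u=M\bar v$. This contradicts the $R_0$ property.

In case (b), suppose that $|T_i|\le L$ for all $i$. Put

$$v:=c(x),\quad u:=Mv+q=c(-x)+R,\quad\hat u:=M\hat v+q,\quad\epsilon:=\tfrac12\min_i\hat u_i.$$

Then $u_i\ge-L$ and $u^Tv=R^Tv$. If $R_i\le\epsilon$, then $R_iv_i\le\epsilon v_i$. If $R_i>\epsilon$, then $v_ic(\epsilon)\le T_i\le L$, and so $R_iv_i\le L^2/c(\epsilon)$. Since $(u-\hat u)^T(v-\hat v)\ge0$, we obtain

$$2\epsilon\|v\|_1\le\hat u^Tv\le u^Tv-u^T\hat v+\hat u^T\hat v\le\epsilon\|v\|_1+\frac{nL^2}{c(\epsilon)}+L\|\hat v\|_1+\hat u^T\hat v.$$

Hence $c(x)=v$ is bounded. So is $c(-x)=Mv+q-R$, and therefore so is $x$.

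In both cases $\psi$ has a global minimizer, which is a zero of $F$ by Theorem 3.1.

Now let $y\ne0$ and $r:=\sqrt{1+\|y\|^2}-1>0$. By Lemma 3.1, $F(x)=y$ holds exactly when $T(x)+r\zeta(x)=y$. The map $T+r\zeta$ is proper, because $\|T\|\ge\frac12\|F\|$ and $\zeta$ is bounded. Its Jacobian is nonsingular by (3.6). A proper $C^1$ map of $\mathbb R^n$ with everywhere nonsingular Jacobian is a bijection, by Hadamard's theorem [12]. Thus $y$ has exactly one preimage under $F$. Theorem 3.1 and the inverse function theorem complete the proof. $\square$

**Theorem 3.3.** *Let $F$ be given by (3.4), let $M$ and $q$ be arbitrary, and let $x^*\in X^*$.*

(i) *If the solution $(c(-x^*),c(x^*))$ is nondegenerate, then (1.2) holds at $x^*$ with $\gamma=1$.*

(ii) *If $c(t)=t_+^{1+\omega}$, then (1.2) holds at $x^*$ with $\gamma=1/(1+\omega)$.*

(iii) *If $M$ is a $P$-matrix, then $\ker J(x^*)$ is spanned by the vectors $e_i$ with $i$ degenerate.*

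*Proof.* The map $Y(x):=c(x)-c(-x)$ is a homeomorphism of $\mathbb R^n$. With $y=Y(x)$, we have

$$R=My_++q-y_-.$$

Every $y$ near $y^*:=Y(x^*)$ lies in a closed orthant that contains $y^*$. On that orthant, $R$ is affine in $y$ and has a zero. Hoffman's bound [9], applied on each of these finitely many orthants, gives

$$\mathrm{dist}(y,Y(X^*))\le C\|R\|\quad\text{for }y\text{ near }y^*.$$

A nearest point of $Y(X^*)$ lies within $2\|y-y^*\|$ of $y^*$. In case (i), $x^*$ has no zero component, so $Y^{-1}$ is Lipschitz near $y^*$. In case (ii), $Y^{-1}$ is Hölder continuous of order $1/(1+\omega)$. Together with (3.5), this proves (i) and (ii).

At $x^*$ we have $F=0$, $\rho=0$ and $R=0$, so $J=T'=R'$. The $i$th column of $R'$ is a positive multiple of $Me_i$ if $x_i^*>0$, and a positive multiple of $e_i$ if $x_i^*<0$. It vanishes if $x_i^*=0$, that is, if $i$ is degenerate. The nonzero columns are linearly independent, because the principal submatrices of $M$ are nonsingular. This proves (iii). $\square$

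By Theorems 3.1–3.3, the reformulation (3.4) satisfies Assumption 2.1 with $\gamma=1$. Part (iii) shows that equality can hold in (2.5) for every $P$-matrix and every $q$. Part (ii) shows that the range of orders excluded by Theorem 2.2 cannot be enlarged. For a $P$-matrix and a nondegenerate solution, $F$ is a diffeomorphism of all of $\mathbb R^n$.

It remains to attain the bound in Corollary 2.1(i).

**Theorem 3.4.** *For $x=(z,v)\in\mathbb R^{2n}$, let $V(x):=v$ and*

$$H(x,u):=G\left(\begin{pmatrix}u-c(-z)\\ v-c(z)\end{pmatrix},\ \frac1{2\sqrt n}\begin{pmatrix}\tanh z\\0\end{pmatrix}\right).$$

*This is a smooth reformulation that satisfies Assumption 2.1 with $\gamma=1$, and it is $C^\infty$ if $c$ is. The error bound of order one holds at every nondegenerate solution. If $M$ is a $P_0$-matrix, then $J(x)$ is nonsingular whenever $F(x)\neq0$.*

*Consequently, $2n$ is the least number of unknowns of a smooth reformulation that satisfies Assumption 2.1 and has $v$ among its unknowns.*

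*Proof.* By Lemma 3.1, $H=0$ exactly when $(u,v)=(c(-z),c(z))$. So $(V,H)$ is a smooth reformulation. Put

$$A:=\mathrm{diag}(c'(-z)),\qquad B:=\mathrm{diag}(c'(z)),\qquad Z:=\frac{\mathrm{diag}(\tanh'z)}{2\sqrt n}.$$

The right side of (3.3) is

$$\begin{pmatrix}A+\rho Z&M\\-B&I\end{pmatrix},$$

whose determinant is $\det(MB+A+\rho Z)$. This is nonzero if $M$ is a $P_0$-matrix and $\rho>0$. So $J$ is nonsingular off $X^*$, and all stationary points are zeros.

Next, $R(z)=(Mv+q-c(-z))-M(v-c(z))$, and Lemma 3.1 gives

$$\|R(z)\|+\|v-c(z)\|\le C\|F(x)\|.$$

If $M$ is an $R_0$-matrix, the proof of Theorem 3.2(a) shows that $z$ is bounded on level sets, and then so is $v$.

Near a nondegenerate solution, the proof of Theorem 3.3(i) gives a zero $\bar z$ of $R$ with $\|z-\bar z\|\le C\|R(z)\|$. The point $(\bar z,c(\bar z))$ lies in $X^*$. Since $c$ is locally Lipschitz, its distance from $x$ is $O(\|F(x)\|)$. The last claim follows from Corollary 2.1(i). $\square$

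## 4. Convergence of the inexact LM methods

We apply Algorithm 3.1 of [18], with parameters $\sigma,\tau\in[0,1]$, $\alpha\in(0,2]$, $\theta>1$ and $\eta\in(0,1)$. Write $F_k=F(x_k)$, $J_k=J(x_k)$ and $g_k=J_k^TF_k$. The algorithm stops if $g_k=0$. Otherwise it finds $d_k$ with $(J_k^TJ_k+\mu_kI)d_k=-g_k+p_k$, where

$$\mu_k=\sigma\|F_k\|^\alpha+(1-\sigma)\|g_k\|^\alpha,\qquad\|p_k\|\le\min\big\{\eta\|g_k\|,\ \tau\|F_k\|^{\alpha+\theta}+(1-\tau)\|g_k\|^{\alpha+\theta}\big\}.$$

The full step is taken if it reduces $\|F\|$ by a fixed factor. If not, a nonmonotone line search is performed along $d_k$ or $-g_k$.

For a continuously differentiable square system, the following facts are proved in [18, Theorems 3.1–3.3 and their proofs].

- The iterates satisfy $\psi(x_k)\le\psi(x_0)$, and every accumulation point is stationary for $\psi$.
- Suppose that an accumulation point $x^*$ is a zero of $F$, that $J$ is Lipschitz near $x^*$, and that (1.2) holds there with $\gamma=1$. Then $x_k\to x^*$ with Q-order at least $\min\{1+\alpha/2,\theta\}$.

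We first determine how common spurious minimizers are for the system used in [18].

**Proposition 4.1.** *Let $F$ be given by (1.3)–(1.4). Suppose that no nonzero vector $y\ge0$ satisfies $My=y$. Then, for some $q$, the function $\psi$ has a strict local minimizer that does not solve (1.1).*

*Proof.* On the half-plane $a+b<0$, the function $\frac12\phi^2=2(a^2+ab+b^2)^2$ is strictly convex. Its gradient is

$$4(a^2+ab+b^2)\,(2a+b,\ a+2b).$$

The linear factor maps the half-plane onto itself. By positive homogeneity, so does the gradient.

By Gordan's theorem, there is $w$ with $w-M^Tw<0$. For each $i$, choose $(u_i,v_i)$ in the half-plane at which the gradient equals $(w_i,-(M^Tw)_i)$. Put $q:=u-Mv+w$. Then $Mv+q-u=w$, and hence

$$\nabla_u\psi=-w+w=0,\qquad\nabla_v\psi=M^Tw-M^Tw=0.$$

The function $\psi$ is strictly convex on the open set $u+v<0$, and this set contains no solution. $\square$

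For example, let $n=1$, $M=4$ and $q=42$. The solution is $(u,v)=(42,0)$, while $(2,-3)$ is a strict local minimizer. Proposition 4.1 does not apply to the first test class of [18]. Those matrices are nonnegative and symmetric with spectral norm one, so they have a nonnegative fixed vector.

For the new system, the global and the local results apply together.

**Theorem 4.1.** *Let $F$ be given by (3.4) with $c'$ locally Lipschitz. Apply the above algorithm from any $x_0\in\mathbb R^n$.*

(i) *Under condition (a) or (b) of Theorem 3.2, the algorithm either stops at a zero of $F$, or generates a bounded sequence whose accumulation points are zeros of $F$. If one of them gives a nondegenerate solution, the whole sequence converges to it with Q-order at least $\min\{1+\alpha/2,\theta\}$.*

(ii) *Let $M$ be positive semidefinite, or a $P_0$- and $R_0$-matrix. There is a finite union $\mathcal N$ of proper subspaces of $\mathbb R^n$, depending only on $M$, with the following property. For every $q\notin\mathcal N$ for which (1.1) is solvable, the algorithm stops at a zero of $F$ or converges to one with the order in (i).*

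*In particular, the convergence in these cases is quadratic for $\alpha=2$ and $\theta\ge2$.*

*Proof.* The Jacobian $J$ is locally Lipschitz. Part (i) therefore follows from the two facts quoted above and Theorems 3.1, 3.2 and 3.3(i).

For (ii), let $\mathcal N$ be the union of the subspaces spanned by at most $n-1$ columns of $(I,-M)$. Let $q\notin\mathcal N$ and let $(u,v)$ be any solution. Since $q=u-Mv$, the pair $(u,v)$ has exactly $n$ positive components, and the corresponding columns are linearly independent. Thus every solution is nondegenerate.

These columns also represent $q-\epsilon(1,\dots,1)^T$ with positive coefficients when $\epsilon>0$ is small. This gives $\hat v\ge0$ with $M\hat v+q>0$. Hence (a) or (b) of Theorem 3.2 holds, and part (i) applies. $\square$

## 5. Conclusions

We have studied smooth reformulations of the LCP that use the data only through $Mv+q$. We required bounded level sets and no spurious local minimizers for all symmetric positive definite problems, together with a local error bound at nondegenerate solutions. No smooth NCP function meets these requirements. They can be met after a singular change of variables, or with $n$ auxiliary unknowns but no fewer, and the error bound of order one then necessarily fails at degenerate solutions.

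The lower bounds do not cover systems tailored to one matrix or to a prescribed bound on the condition number. The results are theoretical, and we have not compared the new systems numerically with semismooth methods.
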